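# Matching Exponential Complexity Bounds for SQP with Exact Augmented Lagrangian and Shifted Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the worst-case complexity of AdaSketch-Newton, the sketched sequential quadratic programming (SQP) method of Hong, Na, Mahoney and Kolar (2023). Its analysis assumes bounded multipliers and bounded modified Hessians. We show that these bounds can be exponentially large, and so can the number of iterations.

We construct one fixed problem in three variables, with bounded derivatives, a uniformly full-rank Jacobian, and a unique nondegenerate solution. With the Hessian shift suggested by its authors, the method needs $e^{\Omega(R)}$ iterations to reach KKT residual $1/3$ from a certain primal-dual point at distance $O(R)$ from the solution. This holds for all fixed input parameters, all outcomes of the sketches, and all Armijo stepsizes in $(0,1]$.

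We also prove an upper bound with a *matching exponent*, up to a constant factor. It assumes backtracking, an objective bounded below, and bounded infeasibility, bounded derivatives and uniform full rank along the primal iterates. It assumes no bound on the multiplier sequence. For exact linear solves, a second example extends the lower bound to all admissible shifts and to monotone penalty rules for three common merit functions. Finally, under the assumptions of the upper bound, one scalar rescaling of the multiplier per iteration makes the complexity *polynomial*.

## 1. Introduction

We are concerned with the equality-constrained problem
$$
\min_{x\in\mathbb R^n} f(x)\qquad\text{s.t.}\quad c(x)=0, \tag{1}
$$
where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are smooth and may be nonconvex. Line-search SQP applies Newton's method to the Karush–Kuhn–Tucker (KKT) equations $\nabla\mathcal L=0$, where $\mathcal L(x,\lambda)=f(x)+\lambda^Tc(x)$. Far from a solution it relies on two safeguards. A multiple of the identity is added to the Lagrangian Hessian to make the subproblem convex, and a merit function selects the stepsize.

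The AdaSketch-Newton method of Hong et al. (2023) solves the Newton systems by randomized sketching. Its merit function is the exact augmented Lagrangian (Di Pillo & Grippo, 1979; Bertsekas, 1982)
$$
\mathcal L_\eta(x,\lambda)=\mathcal L(x,\lambda)+\frac{\eta_1}{2}\|c(x)\|^2+\frac{\eta_2}{2}\|\nabla_x\mathcal L(x,\lambda)\|^2, \tag{2}
$$
with adaptively chosen $\eta=(\eta_1,\eta_2)$. Hong et al. prove global convergence and leave the complexity open.

Their proof assumes that the multipliers and modified Hessians stay bounded. However, the algorithm produces these quantities, and each affects the other: the multiplier determines the Hessian shift, and the shift determines the next multiplier. We ask whether the assumption can be removed, and what the complexity is in terms of the problem data.

### 1.1. Main Results

Let $L$ bound the curvature of the constraints and let $V$ bound the infeasibility of the iterates. Let $\sigma$ bound the singular values of the Jacobian from below. The worst case is governed by
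$$
\chi=LV/\sigma^2 .
$$

**Upper bound.** Under regularity conditions along the primal iterates, the method with backtracking reaches KKT residual $\varepsilon$ within $\mathrm{poly}\cdot e^{O(\chi)}\varepsilon^{-2}$ iterations (Theorem 3.5). Here "poly" is a polynomial in the problem constants. Boundedness of the multipliers and modified Hessians is part of the conclusion.

**Lower bound.** The factor $e^{O(\chi)}$ cannot be replaced by $e^{o(\chi)}$, even for $n=3$ and $\varepsilon=1/3$ (Theorem 4.1). The example uses the shift suggested by Hong et al. and an initial multiplier as large as the initial infeasibility. The bound holds for every outcome of the solver, so no sketching distribution or tighter tolerance avoids it.

**Other shifts and penalty rules.** With exact solves and a common primal-dual stepsize in $(0,1]$, a five-variable example gives the same lower bound from the zero multiplier (Theorem 4.2). It covers every shift of size $O(1+\|\nabla_x^2\mathcal L\|)$ that makes the subproblem uniformly convex. It also covers all monotone penalty sequences that satisfy a standard descent requirement, for (2), for the ordinary augmented Lagrangian, and for the $\ell_1$ penalty function.

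**A remedy.** If each iteration first minimizes (2) over the segment from $0$ to the current multiplier, the factor $e^{O(\chi)}$ disappears from the upper bound (Theorem 5.1).

### 1.2. Related Literature

We group earlier work into complexity bounds and examples of poor behavior.

**Complexity bounds.** Curtis et al. (2024) obtain $O(\varepsilon^{-2})$ iterations for deterministic SQP with uniformly bounded Hessian approximations. Smee & Roosta (2026) obtain the same order for an inexact line-search method that handles indefinite Hessians without regularization. Dimou & O'Neill (2026) reach order $\varepsilon^{-3/2}$ with cubic subproblems. These results focus on the dependence on $\varepsilon$, whereas we determine the size of the constant for a method with shifted Hessians.

For unconstrained trust-region methods, Diouane et al. (2024) obtain exponential bounds when the model Hessians may grow linearly with the iteration count. In our examples the growth comes from the algorithm's own rules.

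**Examples of poor behavior.** Cartis et al. (2010) construct slow examples for unconstrained Newton methods, with iteration counts polynomial in $1/\varepsilon$. Jarre (2013) analyzes a curved valley on which descent methods need a number of steps exponential in the dimension. Byrd et al. (2004) study failures of Newton iterations near singular Jacobians. In interior-point methods, multipliers can blow up when the set of optimal multipliers is unbounded (Haeser et al., 2021), or when the iterates approach an infeasible point (Sporre & Forsgren, 2002).

It is also well known that an oversized penalty parameter forces short steps along a curved constraint (Curtis & Nocedal, 2008). The last stage of our examples uses this effect. Our contribution there is to show that the algorithm generates an exponentially large penalty from moderate data. To our knowledge, no exponential iteration lower bound has been published for this type of SQP method in fixed dimension with a uniformly full-rank Jacobian.

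**Notation.** The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\vee,\wedge$ denote maximum and minimum. We write $z=(x,\lambda)$, $g=\nabla_x\mathcal L$, $H=\nabla_x^2\mathcal L$, and $G$ for the Jacobian of $c$. Thus $\nabla\mathcal L=(g,c)$. We set $\rho=\eta_2/\eta_1$. A subscript $k$ denotes evaluation at the $k$-th iterate and is dropped when clear.

## 2. AdaSketch-Newton

We recall the parts of Algorithm 1 of Hong et al. (2023) that we need. The inputs include initial penalties $\bar\eta_1,\bar\eta_2>0$ and scalars $\nu>1$, $\beta\in(0,1/2)$, and $\xi\in(0,1]$. The method stops if $\nabla\mathcal L_k=0$.

### 2.1. Newton System and Hessian Shift

The exact direction $\Delta z_k$ solves
$$
\Gamma_k\Delta z_k=-\nabla\mathcal L_k,\qquad 
\Gamma_k=\begin{pmatrix}B_k&G_k^T\\ G_k&0\end{pmatrix},\qquad B_k=H_k+s_kI. \tag{3}
$$
Given a constant $A\ge1$, we call the shifts **admissible** if
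$$
0\le s_k\le A(1+\|H_k\|),\qquad t^TB_kt\ge\xi\|t\|^2\quad\text{for all }t\in\ker G_k. \tag{4}
$$
The **default shift** is $s_k=0$ if this choice satisfies (4), and $s_k=\xi+\|H_k\|$ otherwise. It is admissible with $A=1$.

This is the rule suggested in Section 4 of Hong et al., with the positivity test given the margin $\xi$ required by their Assumption 3.2. The lower bound of Theorem 4.1 holds with or without that margin.

### 2.2. Step Acceptance Condition

Define
$$
\Psi_k=\frac{20(\|B_k\|^2\vee1)}{\xi(\sigma_{\min}(G_k)^2\wedge1)},\qquad \Upsilon_k=\|G_k\|\vee\|H_k\|\vee1 .
$$
If $G_k$ has full row rank and (4) holds, then $\|\Gamma_k^{-1}\|\le\Psi_k$ (Hong et al., 2023, Appendix A.3).

The solver returns a direction $\tilde\Delta z_k$ whose residual $r_k=\Gamma_k\tilde\Delta z_k+\nabla\mathcal L_k$ satisfies the **accuracy condition**
$$
\|r_k\|\le\frac{\delta\,\|\nabla\mathcal L_k\|}{\|\Gamma_k\|\Psi_k}
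\quad\text{for some}\quad 
0<\delta\le\frac{(1/2-\beta)\eta_2}{(1+\eta_1+\eta_2)\Upsilon_k^2\Psi_k^2}. \tag{5}
$$
Here $\delta$ is the product $\theta_k\delta_k$ of Hong et al. Their solver is sketch-and-project (Gower & Richtárik, 2015). Under their Assumption 3.3 on the sketches, it meets any positive tolerance on a nonsingular system in finitely many steps almost surely. We use only (5), so all our arguments are deterministic.

The direction is accepted if it passes the **descent test**
$$
\nabla\mathcal L_\eta(z_k)^T\tilde\Delta z_k\le-\eta_2\|\nabla\mathcal L_k\|^2/2. \tag{6}
$$
Otherwise the method performs the **update**
$$
\eta_1\leftarrow\nu^2\eta_1,\qquad \eta_2\leftarrow\eta_2/\nu, \tag{7}
$$
restores (5), and repeats the test.

After $j$ updates in total, we say that the method is at **level** $j$. There $\eta_1=\bar\eta_1\nu^{2j}$ and $\eta_2=\bar\eta_2\nu^{-j}$. A **state** is a pair of an iterate and a level visited by the method.

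### 2.3. Line Search and Iterate Update

The next iterate is $z_{k+1}=z_k+\alpha_k\tilde\Delta z_k$, where $\alpha_k\in(0,1]$ satisfies
$$
\mathcal L_\eta(z_{k+1})\le\mathcal L_\eta(z_k)+\beta\alpha_k\nabla\mathcal L_\eta(z_k)^T\tilde\Delta z_k. \tag{8}
$$
Our upper bounds use *backtracking*, which takes the first of $1,1/2,1/4,\dots$ satisfying (8). Our lower bounds allow any stepsize satisfying (8).

Below, $C$ denotes a constant that may change between occurrences. Unless stated otherwise, it depends only on $\bar\eta_1,\bar\eta_2,\nu,\beta,\xi,A$, and on the function $\varphi$ fixed in Section 4.

## 3. Global Convergence without Bounded Multipliers

In this section we bound the number of updates (7), and deduce a complexity bound. Apart from the starting multiplier, our assumption involves only the primal iterates.

**Assumption 3.1.** We have $f\ge0$. There are constants $M,V\ge1$, $L\in(0,M]$ and $\sigma\in(0,1]$ such that $f(x_0)\vee\|\lambda_0\|\le M$ and, at every iterate:

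1. $\|c_k\|\le V$ and $G_kG_k^T\succeq\sigma^2I$;
2. $\|\sum_i\mu_i\nabla^2c_i(x_k)\|\le L\|\mu\|$ for all $\mu\in\mathbb R^m$;
3. on the unit ball around $x_k$, the first and second derivatives of $f$ and $c$ have norm at most $M$, and the second derivatives are $M$-Lipschitz.

The condition $f\ge0$ normalizes an objective that is bounded below. We set
$$
\chi=LV/\sigma^2,\qquad P=2MV/\sigma,\qquad a=AL/\sigma^2 .
$$

We first compute the slope of the merit function.

**Lemma 3.2 (Slope).** *Suppose $G$ has full row rank and the shift is admissible. The slope $D=\nabla\mathcal L_\eta^T\Delta z$ along the exact direction is*
$$
D=g^T\Delta x+c^T\Delta\lambda-\eta_1\|c\|^2-\eta_2\|g\|^2-\eta_2\,s\,g^T\Delta x. \tag{9}
$$
*If (5) holds, then $|\nabla\mathcal L_\eta^T\tilde\Delta z-D|\le\eta_2\|\nabla\mathcal L\|^2/20$ and $\|\tilde\Delta z\|\le2\Psi\|\nabla\mathcal L\|$.*

The last term of (9) causes the difficulty. The shift can be proportional to $\|\lambda\|$, so this term can be of order $\eta_2\|g\|^2\|c\|$. The next lemma shows that, after logarithmically many updates, the descent test fails only when a term of this order is large.

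**Lemma 3.3 (Late failures of the descent test).** *Under Assumption 3.1 and with admissible shifts, there is a level $j_0\le C\log P$ such that any failure of (6) at a level $j\ge j_0$ implies*
$$
a\rho\|g\|^2\|c\|>\tfrac14\big(\|c\|^2+\rho\|g\|^2\big). \tag{10}
$$

To count these failures we need a quantity that can be compared across levels. For each state, define
$$
W=\rho(\|g\|^2+M^2)+2f/\eta_1,\qquad E=\|c\|^2+W .
$$
We call $E$ the *energy*. At level $j$, put $\kappa_j=\sqrt2/(\sigma\sqrt{\eta_1\eta_2})=\kappa_0\nu^{-j/2}$.

**Lemma 3.4 (Energy).** *Suppose only that $f_k\ge0$, $\|\nabla f_k\|\le M$ and $G_kG_k^T\succeq\sigma^2I$ at all iterates. Then each update lowers $E$ by at least $(1-\nu^{-2})W$. Moreover, let $E$ and $E'$ be the energies of an earlier and a later state at the same level $j$.*

*(a) If $\|c\|\le V$ in both states, then $\sqrt{E'}\le\sqrt E+2\kappa_jV$.*

*(b) If $\kappa_j\le1/2$, then $E'\le e^{3\kappa_j}E$.*

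Together, the two lemmas show that each late update lowers $\sqrt E$ by order $1/a$. Only about $V$ is available to be spent, which leads to $O(aV)=O(\chi)$ late updates.

**Theorem 3.5 (Global convergence and upper bound).** *Under Assumption 3.1, AdaSketch-Newton with admissible shifts and backtracking performs at most $C(\chi+\log P)$ updates. Furthermore,*
$$
\sup_k\|\lambda_k\|\ \vee\ \sup_k\|B_k\|\ \vee\ \sum_k\|\nabla\mathcal L_k\|^2\ \le\ P^Ce^{C\chi}.
$$
*In particular, at most $P^Ce^{C\chi}\varepsilon^{-2}$ iterates have $\|\nabla\mathcal L_k\|\ge\varepsilon$.*

For shifted Hessians, this removes the assumed bounds on $\lambda_k$ and $B_k$ from Theorem 3.10 of Hong et al.

The bound on $\|c_k\|$ can sometimes be derived as well. Suppose the bounds on the derivatives and singular values hold on all of $\mathbb R^n$, and $\bar\eta_1\bar\eta_2\sigma^2\ge8$. Then $\kappa_0\le1/2$, and Lemma 3.4(b) bounds every $\|c_k\|^2$ by $C$ times the initial energy.

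## 4. Exponential Lower Bounds

We now show that the exponential factor in Theorem 3.5 is necessary. Fix a $C^\infty$ function $\varphi$ with
$$
\varphi=0\text{ on }(-\infty,0],\qquad \varphi''>0\text{ on }(0,2),\qquad \varphi'=2\text{ on }[2,\infty).
$$
Let $\bar p<p^\star$ be the points where $\varphi'=1/2$ and $\varphi'=1$. Define
$$
\psi(p)=\varphi(p)-p-\big(\varphi(p^\star)-p^\star\big).
$$
Then $\psi\ge0$ and $|\psi'|\le1$, and $\psi(p)\le|p|+2$ for $p\le0$.

Our first example has variables $x=(u,v,p)$:
$$
\min\ \psi(p)\qquad\text{s.t.}\quad u+1-\cos v+\varphi(p)=0,\quad v=0. \tag{11}
$$
All derivatives of orders one to three are bounded on $\mathbb R^3$. The $(u,v)$ block of $G$ is $\left(\begin{smallmatrix}1&\sin v\\0&1\end{smallmatrix}\right)$, so $\sigma_{\min}(G)\ge1/2$ everywhere. The only KKT point is $x=(-\varphi(p^\star),0,p^\star)$ with $\lambda=0$. It satisfies the second-order sufficient condition, since $\varphi''(p^\star)>0$.

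**Theorem 4.1 (Lower bound for AdaSketch-Newton).** *Fix the inputs, and let $R$ be sufficiently large. Run the method with the default shift on (11) from*
$$
x_0=(R,0,-R),\qquad\lambda_0=(R,0).
$$
*For all directions satisfying (5) and all stepsizes in $(0,1]$ satisfying (8),*
$$
\|\nabla\mathcal L_k\|>1/3\qquad\text{for all }k\le e^{R/C}.
$$
*If the residual ever reaches $1/3$, then some earlier multiplier has norm at least $e^{R/C}$. The run satisfies Assumption 3.1 with $\sigma=1/2$, $L\le C$, $V=2R$, and $M\le CR$.*

Here $\chi=O(R)$ and $P=O(R^2)$. By Theorems 3.5 and 4.1, the method with backtracking therefore takes $e^{\Theta(R)}$ iterations on this example.

We briefly describe the mechanism. While the infeasibility is of order $R$, a step that reduces it by $h$ multiplies the multiplier by about $1+h$. A single full step would cost only a factor of about $R$. However, the update (7) stops as soon as the descent test passes, and the dual residual then still has enough weight in (2) to reject long steps. The method takes order $R$ or more short steps, and their factors compound. Since $\eta_1$ must keep up with the multiplier and never decreases, it is exponentially large when the iterates reach the curved region $p>0$.

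One might hope to avoid this with a better shift, such as a minimal inertia correction (cf. Wächter & Biegler, 2006), or with better penalty parameters. Our second example, with $x=(u,v,y,p,q)$, addresses both:
$$
\min\ \psi(p)+\frac{y^2}2\qquad\text{s.t.}\quad u-\frac{y^2}2=0,\quad Rv+\frac{(u-R)^2}2=0,\quad q+\varphi(p)=0. \tag{12}
$$

**Theorem 4.2 (Arbitrary admissible shifts and monotone penalties).** *Fix $\xi$ and $A$, and let $R$ be sufficiently large. On (12), start from $x_0=(R,0,0,-R^2,0)$ and $\lambda_0=0$. Let $z_{k+1}=z_k+\alpha_k\Delta z_k$, with exact solutions of (3), any admissible shifts, and any $\alpha_k\in(0,1]$.*

*(a) Fix $C_0\ge1$. Suppose $k_1$ is the first index with $u_{k_1}\le R/2$, and $\|c_k\|\le C_0R$ for $k\le k_1$. Then $\|\lambda_{k_1}\|\wedge\|B_{k_1}\|\ge e^{R/C}$. Here $C$ and the threshold on $R$ also depend on $C_0$.*

*(b) Suppose that, for every $k$, step $k$ does not increase the $k$-th merit function, where the merit functions are all of one of the following types.*

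- *They are $\mathcal L_{\eta_k}$, where $\eta_{1,k}>0$ is nondecreasing, $\eta_{2,k}/\eta_{1,k}\ge0$ is nonincreasing, and $\nabla\mathcal L_{\eta_k}(z_k)^T\Delta z_k\le0$.*
- *They are $f+\pi_k\|c\|_1$, where $\pi_k>0$ is nondecreasing and $\pi_k\|c_k\|_1\ge\nabla f_k^T\Delta x_k+\frac12\Delta x_k^TB_k\Delta x_k$.*

*Then $\|\nabla\mathcal L_k\|>1/3$ for all $k\le e^{R/C}$, where $C$ depends only on $\xi,A,\varphi$. These iterates satisfy Assumption 3.1 with $\sigma=1/2$, $L\le C$, $V\le CR$, and $M\le CR^2$.*

Part (a) involves no merit function. In part (b), the penalty sequences may be chosen with full knowledge of the problem. The case $\eta_{2,k}=0$ is the ordinary augmented Lagrangian. The condition on $\pi_k$ follows from the usual model reduction rule (Nocedal & Wright, 2006, Chapter 18; Byrd et al., 2008).

Theorem 4.2 uses exact solves to keep $y_k=0$, and we do not claim that it survives perturbations of $y$. Theorem 4.1, in contrast, tolerates every solver error allowed by (5).

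## 5. Polynomial Complexity via Multiplier Rescaling

By Theorem 4.2, tuning admissible shifts and monotone penalties does not give a polynomial bound. We therefore modify the multiplier. At the start of iteration $k$, before forming $H_k$, set
$$
\lambda_k\leftarrow t_k\lambda_k,\qquad t_k\in\arg\min_{t\in[0,1]}\mathcal L_\eta(x_k,t\lambda_k). \tag{13}
$$
The objective in (13) is quadratic in $t$, so this step needs no linear solve and no new evaluation of the problem functions. Safeguarding multipliers is standard in augmented Lagrangian methods (Birgin & Martínez, 2014). The version (13) needs no prescribed bound and never increases the merit function.

**Theorem 5.1 (Polynomial complexity).** *Under Assumption 3.1, AdaSketch-Newton with admissible shifts, backtracking, and the rescaling (13) performs at most $C\log P$ updates, and*
$$
\sum_k\|\nabla\mathcal L_k\|^2\le P^C,
$$
*where the residuals are evaluated after rescaling.*

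For example, fix inputs with $\bar\eta_1\bar\eta_2\ge32$ and take the starting point of Theorem 4.1. The remark after Theorem 3.5 also applies to the rescaled method, and gives Assumption 3.1 with $P=O(R^2)$. On this example, (13) reduces the iteration count from $e^{\Theta(R)}$ to $R^{O(1)}$.

## 6. Conclusion

We determined the worst-case dependence of AdaSketch-Newton on $\chi=LV/\sigma^2$. Under Assumption 3.1, with the default shift and backtracking, it is $e^{\Theta(\chi)}$ up to polynomial factors. The assumptions of bounded multipliers and Hessians are thus unnecessary for convergence, but the constants they supply can be exponentially large. With exact solves the lower bound persists for all admissible shifts and monotone penalty rules, while a scalar rescaling of the multiplier removes the exponential factor.

We have not determined the constant in the exponent or the sharp joint dependence on $\chi$ and $\varepsilon$. Our iteration lower bounds also do not cover methods that decrease $\eta_1$ or $\pi_k$.

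# Appendix

## A. Proofs of Section 3

Since $G^T\lambda=g-\nabla f$, we have at every iterate
$$
\|\lambda\|\le(\|g\|+M)/\sigma. \tag{14}
$$

### A.1. Proof of Lemma 3.2

Differentiating (2) gives
$$
\nabla\mathcal L_\eta=\nabla\mathcal L+\eta_1(G^Tc,\,0)+\eta_2(Hg,\,Gg). \tag{15}
$$
By (3), $G\Delta x=-c$ and $H\Delta x+G^T\Delta\lambda=-g-s\Delta x$. Substituting these into $\nabla\mathcal L_\eta^T\Delta z$ proves (9).

Next, (5) and $1/\|\Gamma\|\le\|\Gamma^{-1}\|\le\Psi$ give
$$
\|\tilde\Delta z-\Delta z\|\le\Psi\|r\|\le\delta\Psi\|\nabla\mathcal L\|.
$$
As $\delta\le1$, we obtain $\|\tilde\Delta z\|\le2\Psi\|\nabla\mathcal L\|$.

By (15), $\|\nabla\mathcal L_\eta\|\le2(1+\eta_1+\eta_2)\Upsilon\|\nabla\mathcal L\|$. With the bound on $\delta$ in (5), the error in the slope is at most $\eta_2\|\nabla\mathcal L\|^2/(\Upsilon\Psi)$. Finally, $\Upsilon\Psi\ge20$. ∎

### A.2. Proof of Lemma 3.3

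Let $w=G^T(GG^T)^{-1}c$, so that $\|w\|\le\|c\|/\sigma$. Write $\Delta x=t-w$ with $Gt=0$. The first block row of (3) gives
$$
g^Tt=-t^TB\Delta x,\qquad c^T\Delta\lambda=w^TG^T\Delta\lambda=-w^Tg-w^TB\Delta x.
$$
Hence (9) becomes
$$
D=-\eta_1\|c\|^2-\eta_2\|g\|^2-\big(t^TBt+\eta_2s\,g^Tt\big)+w^TBw-2g^Tw+\eta_2s\,g^Tw .
$$

Put $b=1+M+LM/\sigma$. By (14), $1+\|H\|\le b+L\|g\|/\sigma$. Since $g^Tt=\nabla f^Tt$,
$$
s|g^Tt|\le A\big(b+L\|g\|/\sigma\big)(\|g\|\wedge M)\|t\|\le2Ab\|g\|\|t\|.
$$
Using (4) and completing the square,
$$
-\big(t^TBt+\eta_2s\,g^Tt\big)\le\eta_2^2A^2b^2\|g\|^2/\xi .
$$
We also have
$$
w^TBw\le\frac{A+1}{\sigma^2}\Big(b\|c\|^2+\frac{LV}{\sigma}\|g\|\|c\|\Big),\qquad
s\,g^Tw\le\frac{Ab}{\sigma}\|g\|\|c\|+a\|g\|^2\|c\|.
$$
Because $\eta_2\le\bar\eta_2$, there is therefore a number $Q\le P^C$ with
$$
D\le-\eta_1\|c\|^2-\eta_2\|g\|^2+a\eta_2\|g\|^2\|c\|+Q\big(\eta_2^2\|g\|^2+\|c\|^2+\|g\|\|c\|\big).
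$$

Young's inequality gives $Q\|g\|\|c\|\le\eta_2\|g\|^2/10+5Q^2\|c\|^2/(2\eta_2)$. The quantities $\eta_1$, $\eta_1\eta_2$ and $1/\eta_2$ grow geometrically with the level. So there is $j_0\le C\log P$ such that, at all levels $j\ge j_0$,
$$
Q\eta_2\le\frac1{10},\qquad Q+\frac{5Q^2}{2\eta_2}+\eta_2\le\frac34\eta_1 .
$$
If (6) fails, Lemma 3.2 gives $D>-\frac{11}{20}\eta_2(\|g\|^2+\|c\|^2)$. Combining these bounds,
$$
a\eta_2\|g\|^2\|c\|>\tfrac14\eta_1\|c\|^2+\tfrac14\eta_2\|g\|^2 .
$$
Dividing by $\eta_1$ gives (10). ∎

### A.3. Proof of Lemma 3.4

An update leaves $c$ unchanged and multiplies $W$ by at most $\nu^{-2}$. This proves the first claim.

Define
$$
\Phi=(2\mathcal L_\eta+\eta_2M^2)/\eta_1=E+2\lambda^Tc/\eta_1 .
$$
Within a level, $\Phi$ is nonincreasing by (6) and (8). By (14), $\|\lambda\|\le\sqrt{2W/\rho}/\sigma$. Hence
$$
|\Phi-E|\le2\kappa_j\|c\|\sqrt W\le\kappa_jE. \tag{16}
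$$

In case (a), the first inequality of (16) gives $E'-2\kappa_jV\sqrt{E'}\le E+2\kappa_jV\sqrt E$. Equivalently, $(\sqrt{E'}-\kappa_jV)^2\le(\sqrt E+\kappa_jV)^2$, which proves (a).

In case (b), the second inequality gives $E'\le\frac{1+\kappa_j}{1-\kappa_j}E\le e^{3\kappa_j}E$. ∎

### A.4. Proof of Theorem 3.5

**Step 1: the number of updates.** Let $Y_j$ be the value of $\sqrt E$ in the first state of level $j$. If that level ends with an update, let $Y_j'$ and $W_j$ be the values of $\sqrt E$ and $W$ just before it. With $\gamma=(1-\nu^{-2})/2$, Lemma 3.4 gives
$$
Y_j'\le Y_j+2\kappa_jV,\qquad Y_{j+1}\le Y_j'-\gamma W_j/Y_j'. \tag{17}
$$
If $Y_j'\ge V$, then $W_j\ge Y_j'^2-V^2\ge Y_j'(Y_j'-V)$. Thus, in all cases,
$$
(Y_{j+1}-V)_+\le(1-\gamma)\big[(Y_j-V)_++2\kappa_jV\big].
$$
Both $Y_0$ and $\kappa_0V$ are at most $P^C$. It follows that
$$
(Y_j-V)_+\le P^C\vartheta^j \tag{18}
$$
for some $\vartheta<1$ depending only on $\nu$. Since $a\le P^C$, we can choose $j_1$ with $j_0\le j_1\le C\log P$ such that, if level $j_1$ is reached,
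$$
Y_{j_1}+\sum_{j\ge j_1}2\kappa_jV\le V+1/a .
$$

Consider an update at a level $j\ge j_1$. Inequality (10) implies $a\|c\|>1/4$. Adding
$$
a\|c\|(W-\rho\|g\|^2)\ge(W-\rho\|g\|^2)/4
$$
to (10) gives $aW\|c\|>E/4$. As $\|c\|\le\sqrt E$, we obtain $W_j/Y_j'>1/(4a)$.

If level $J\ge j_1$ is reached, summing (17) therefore yields
$$
0\le Y_J\le V+\frac1a-\frac{\gamma(J-j_1)}{4a}.
$$
So $J\le j_1+4(A\chi+1)/\gamma\le C(\chi+\log P)$.

**Step 2: the number of iterations.** Let $J$ be the final level. Write $N$ for any quantity of the form $(P\nu^J)^C$.

By (18) and Lemma 3.4(a), $E\le P^C$ in every state. By (16), also $|\Phi|\le P^C$. From $\rho\|g\|^2\le E$, (14), and (4), the quantities
$$
\eta_1,\quad1/\eta_2,\quad\|\nabla\mathcal L_k\|,\quad\|\lambda_k\|,\quad\|B_k\|,\quad\Psi_k
$$
are all at most $N$. By (15) and Assumption 3.1, $\nabla\mathcal L_\eta$ is $N$-Lipschitz on the unit ball around $z_k$.

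Lemma 3.2 now shows that $\alpha\|\tilde\Delta z_k\|\le1$ for $\alpha\le1/N$. For such $\alpha$,
$$
\mathcal L_\eta(z_k+\alpha\tilde\Delta z_k)\le\mathcal L_\eta(z_k)+\alpha\nabla\mathcal L_\eta(z_k)^T\tilde\Delta z_k+N\alpha^2\|\nabla\mathcal L_k\|^2 .
$$
By (6), after enlarging $N$, condition (8) holds for all $\alpha\le1/N$. Backtracking therefore gives $\alpha_k\ge1/(2N)$.

Enlarging $N$ again, step $k$ lowers $\Phi$ by at least $\|\nabla\mathcal L_k\|^2/N$. Summing within each of the $J+1$ levels gives
$$
\sum_k\|\nabla\mathcal L_k\|^2\le(P\nu^J)^C. \tag{19}
$$
The bound on $J$ from Step 1 completes the proof. ∎

## B. Proofs of Section 4

Throughout, $R$ is sufficiently large. We call a nonnegative quantity *negligible* if it is at most $e^{-R/C}$. A prime on an iterate-dependent quantity denotes its value after the step under consideration. We write $\lambda^+$ for the multiplier after a full step, so that $\lambda'=(1-\alpha)\lambda+\alpha\lambda^+$.

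### B.1. Two Common Facts

In both examples, $g$ has two components of the form $\zeta$ and $\varphi'(p)-1+\zeta\varphi'(p)$, where $\zeta$ is one of the multipliers. Minimizing over $\zeta$ gives
$$
\|\nabla\mathcal L\|\ge\frac{1-\varphi'(p)}{\sqrt{1+\varphi'(p)^2}}\ge\frac1{\sqrt5}>\frac13\qquad\text{if }p\le\bar p. \tag{20}
$$
It therefore suffices to show that $p_k\le\bar p$ for exponentially many iterations. Define
$$
\operatorname{gap}(p',p)=\varphi(p')-\varphi(p)-\varphi'(p)(p'-p)=\int_p^{p'}(p'-t)\varphi''(t)\,dt\ge0 .
$$

**Lemma B.1.** *Suppose a sequence starts at $p\le0$ and each of its steps has $\operatorname{gap}(p',p)\le\tau$. Then it needs at least $1/(C\sqrt\tau)$ steps to exceed $\bar p$.*

*Proof.* Let $I=[\bar p/2,\bar p]$ and $m_0=\min_I\varphi''>0$. If the segment from $p$ to $p'$ meets $I$ in an interval of length $d$, then $\operatorname{gap}(p',p)\ge m_0d^2/2$. So each step covers at most $\sqrt{2\tau/m_0}$ of $I$, and the steps must cover all of $I$. ∎

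### B.2. Proof of Theorem 4.1

Write $\lambda=(\ell,\mu)$ and $c=(c_u,v)$. In this proof, $\Delta u,\Delta v,\Delta p$ are the primal components of any direction satisfying (5), and $r_1,\dots,r_5$ are the components of its residual. The exact direction is the case $r=0$.

For $p\le0$ we have $H=\operatorname{diag}(0,\ell\cos v,0)$, and $\ker G$ is the $p$-axis. The reduced Hessian is zero, so $s=\xi+|\ell\cos v|$. Also $g=(\ell,\ \ell\sin v+\mu,\ -1)$, and
$$
\begin{gathered}
s\Delta u+\ell^+=r_1,\qquad (s+\ell\cos v)\Delta v+\ell^+\sin v+\mu^+=r_2,\qquad s\Delta p=1+r_3,\\
\Delta u+\Delta v\sin v=r_4-c_u,\qquad \Delta v=r_5-v .
\end{gathered} \tag{21}
$$
For every $p$, the constraint rows of the system and Taylor's theorem give
$$
v'=(1-\alpha)v+\alpha r_5,\qquad 
\big|c_u'-(1-\alpha)c_u-\alpha r_4-\operatorname{gap}(p',p)\big|\le\tfrac12\alpha^2(r_5-v)^2. \tag{22}
$$

**Step 1: the initial region.** The starting point lies in
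$$
\mathcal S=\big\{R/2\le u\le R,\ \ |v|\le R^{-2},\ \ -R\le p\le-R+2,\ \ \ell\ge R,\ \ |\mu|\le\ell/R\big\}.
$$
We write $X\sim Y$ if $X/Y\to1$ as $R\to\infty$, uniformly over $\mathcal S$, the penalty parameters, the stepsize, and the residual.

On $\mathcal S$ we have $s\sim\ell$, $\|g\|\sim\ell$, $\|c\|\sim u$, and $\|\nabla\mathcal L\|\le2\ell$. Moreover, $\|\Gamma\|\ge\|B\|\ge\ell$ and $\Psi\ge20\ell^2$. So (5) gives $\|r\|\le R^{-2}$. Solving (21), we find
$$
|\Delta v|\le2R^{-2},\quad|\Delta u+u|\le2R^{-2},\quad\ell^+\sim\ell u,\quad\mu^+=O(\ell^+/R^2),\quad\Delta p\sim1/\ell. \tag{23}
$$
Put $h=u-u'$. Then $h\sim\alpha u$ and $\ell'-\ell\sim\ell h$. Hence
$$
\ell(1+h/2)\le\ell'\le\ell(1+2h),\qquad u'\ge-2R^{-2},\qquad 0<p'-p\le h/R. \tag{24}
$$
By convexity, $|v'|\le R^{-2}$ and $|\mu'|\le\ell'/R$. The values of $h$ sum to at most $R+1$, so $p$ increases by less than $2$ in total.

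The iterates therefore stay in $\mathcal S$ until the first index $k_1$ with $u_{k_1}<R/2$. At $k_1$, the other inequalities defining $\mathcal S$ still hold. If there is no such index, the theorem follows from (20), so assume that $k_1$ is finite.

**Step 2: the penalty parameters.** On $\mathcal S$, (23) gives $g^T\Delta x\sim-\ell u$ and $c^T\Delta\lambda\sim\ell u^2$. Since $\eta_2\|\nabla\mathcal L\|^2=O(\eta_2\ell^2)$, Lemma 3.2 yields
$$
\nabla\mathcal L_\eta^T\tilde\Delta z+\tfrac12\eta_2\|\nabla\mathcal L\|^2+\eta_1\|c\|^2\ \sim\ \ell u^2+\eta_2\ell^2u .
$$
Let $\omega=\rho\ell^2$, and divide by $\eta_1\|c\|^2\sim\eta_1u^2$. We obtain
$$
\text{(6) holds}\ \Rightarrow\ \frac{\ell}{\eta_1}+\frac{\omega}{u}\le2,\qquad\quad
\text{(6) fails}\ \Rightarrow\ \frac{\ell}{\eta_1}+\frac{\omega}{u}>\frac12. \tag{25}
$$
In particular, accepted parameters satisfy $\eta_1\ge\ell/2$ and $\omega\le2R$.

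Since $\ell/\eta_1=\sqrt{\omega/(\eta_1\eta_2)}$ and $u\ge R/2$, a failure implies $\omega\ge(\eta_1\eta_2\wedge R)/16$. At least one failure occurs at $k=0$, because $\bar\eta_1<R/2$.

Now let $(\eta_1,\eta_2)$ be the parameters accepted at an iteration $k<k_1$. The most recently rejected parameters were $(\eta_1/\nu^2,\nu\eta_2)$, and $\ell$ has not decreased since that rejection. Thus $\omega\ge(\eta_1\eta_2\wedge R)/(16\nu^4)$. Using $\eta_1\eta_2=\bar\eta_2\sqrt{\bar\eta_1\eta_1}$ and $\eta_1\ge\ell/2$, we conclude that
$$
\omega\ge(\sqrt\ell\wedge R)/C. \tag{26}
$$

**Step 3: the line search forces short steps.** Consider an accepted step from a point of $\mathcal S$. It does not increase
$$
2\mathcal L_\eta/\eta_1=\|c\|^2+\rho\|g\|^2+2(f+\lambda^Tc)/\eta_1 .
$$
Before the step, this expression is at most $u^2+CR$, since $\omega\le2R$, $\eta_1\ge\ell/2$, and $f\le R+2$.

After the step, (24) gives $\ell'\le3R\ell$, and
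$$
\|c'\|^2\ge(u-h)^2-1,\qquad \rho\|g'\|^2\ge\omega h^2/4,\qquad \lambda'^Tc'\ge-3\ell'/R^2\ge-9\ell/R .
$$
So the expression is at least $(u-h)^2+\omega h^2/4-C$. Comparing the two bounds gives $\omega h^2\le8Rh+CR$. Hence either $h\le1$ or $h\le CR/\omega$. By (26),
$$
h\le C\big(1+R/\sqrt\ell\big). \tag{27}
$$

**Step 4: exponential growth.** First consider the steps before $k_1$ that start with $\ell<R^2$. They have $h\le C\sqrt R$, so
$$
\log(1+h/2)\ge h/(2+h)\ge h/(C\sqrt R).
$$
All of these steps except the last end with $\ell<R^2$. By (24), their values of $h$ therefore sum to at most $C\sqrt R\log R\le R/4$.

The remaining steps before $k_1$ have $h\le C$ by (27), and their values of $h$ sum to at least $R/4$. So (24) gives $\ell_{k_1}\ge e^{R/C}$. The last of these steps multiplies $\ell$ by at most $C$, so also $\ell_{k_1-1}\ge e^{R/C}$.

By (25), $1/\eta_1$ and $\rho$ are negligible from the accepted state of iteration $k_1-1$ onward.

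**Step 5: the energy becomes negligible.** We apply Lemma 3.4 with $\sigma=1/2$, taking $M=1$ in the definition of $E$. This is allowed because $\|\nabla f\|\le1$. The sum of $\kappa_j$ over the current and all later levels is now negligible. Thus, from the accepted state of iteration $k_1-1$ onward,
$$
\text{the energy of a later state is at most twice that of an earlier state.} \tag{28}
$$
In that accepted state $E\le2R^2$. So $E\le4R^2$ and $\|c\|\le2R$ from then on, which verifies Assumption 3.1 with the stated constants.

Since $\|\Gamma\|\Psi\ge1$ and $\delta\le\rho\le1$, condition (5) gives
$$
\|r\|\le\rho\|\nabla\mathcal L\|\le\sqrt{\rho E}\le\tau
$$
for all $k\ge k_1$, where $\tau$ is negligible. By (22), $|v_k|\le R^{-2}$ for all $k$.

Let $T_k=\sum_{i=k_1}^{k-1}\alpha_i$. While $p_k\le0$, (21) gives $0<p_{k+1}-p_k\le2\alpha_k/\xi$. Let $k_2$ and $k_3$ be the first indices with $T_k\ge\xi R/8$ and $T_k\ge\xi R/4$, respectively. Then $-R\le p_k<0$ for all $k\le k_3$. If $k_3$ does not exist, (20) again completes the proof.

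For $k_1\le k<k_3$, the gap in (22) is zero and $|r_5-v|\le1$. Hence
$$
\|c_{k+1}\|_1\le(1-\alpha_k/2)\|c_k\|_1+3\alpha_k\tau .
$$
So $\|c_k\|_1\le Re^{-T_k/2}+6\tau$, which is negligible for $k_2\le k\le k_3$.

On this range, (21) gives
$$
\|\lambda^+\|\le C(1+\|\lambda\|)(\|c\|+\tau)\le(1+\|\lambda\|)/2.
$$
Therefore $\|\lambda'\|-1\le(1-\alpha/2)(\|\lambda\|-1)$, and
$$
\|\lambda_{k_3}\|\le1+\|\lambda_{k_2}\|\,e^{-(\xi R/8-1)/2}.
$$
By (14) and $E\le4R^2$, we have $\sqrt\rho\,\|\lambda\|\le CR$ at $k_2$. As $\rho$ is nonincreasing and negligible, $\sqrt\rho\,\|\lambda\|$ is negligible at $k_3$. At that iterate $\|g\|\le1+2\|\lambda\|$ and $f\le R+2$. So $E$ is negligible at $k_3$.

**Step 6: the curved region.** By (28), $\|c_k\|$ is negligible uniformly over $k\ge k_3$. By (22), so is $\operatorname{gap}(p_{k+1},p_k)$. Lemma B.1 shows that $p_k\le\bar p$ for at least $e^{R/C}$ iterations, and (20) completes the proof. ∎

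### B.3. Proof of Theorem 4.2

Write $\lambda=(\ell,\mu,\zeta)$ and $c=(c_u,c_v,c_q)$. Let $K\le\infty$ be the first index with $p_K>\bar p$.

**Step 1: the iteration.** At $y=0$,
$$
H=\operatorname{diag}\big(\mu,\ 0,\ 1-\ell,\ (1+\zeta)\varphi'',\ 0\big),
$$
and the $y$-axis lies in $\ker G$. Admissibility gives $s+1-\ell\ge\xi$. Since $g_y=0$, we obtain $\Delta y=0$. Thus $y_k=0$ and $c_u=u$ for all $k$.

Put $b=s+(1+\zeta)\varphi''$, with derivatives of $\varphi$ evaluated at $p$. Applying (4) to $(0,0,0,1,-\varphi')$ gives $b+s\varphi'^2>0$. Solving (3), we find $\Delta u=-u$ and
$$
\mu^+=\frac{s\,(c_v+u(R-u))}{R^2},\qquad
\ell^+=(s+\mu)u+(R-u)\mu^+,\qquad
\zeta^+=\frac{s\,(b\,c_q+\varphi'(1-\varphi'))}{b+s\varphi'^2}. \tag{29}
$$
With $h=\alpha u$, the constraints evolve as
$$
u'=(1-\alpha)u,\qquad c_v'=(1-\alpha)c_v+h^2/2,\qquad c_q'=(1-\alpha)c_q+\operatorname{gap}(p',p). \tag{30}
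$$
By induction, for all $k\le K$,
$$
0\le u_k\le R,\qquad c_k\ge0,\qquad\lambda_k\ge0\quad\text{componentwise}. \tag{31}
$$
The inverse of the $(u,v)$ block of $G$ has rows $(1,0)$ and $(1-u/R,\,1/R)$. The third row of $G$ has norm at least $1$ and is orthogonal to the first two. Hence $\sigma_{\min}(G_k)\ge1/2$.

Until $p$ first becomes positive, we have $c_q=\zeta=0$, and the $p$-axis lies in $\ker G$ with zero curvature. So $s\ge\xi$. Together with $s\ge\xi+\ell-1$, this gives
$$
s\ge\xi(1+\ell)/2,\qquad 0<\Delta p=1/s\le1/\xi. \tag{32}
$$

**Step 2: proof of (a).** For $k<k_1$ we have $\alpha_k\le2h_k/R$. Thus $\sum_{k<k_1}\alpha_k\le2$, and $p_k<0$ for $k\le k_1$.

By (30), $h_k^2\le2C_0R$ for $k<k_1$, so $u_{k_1}\ge R/4$. Unrolling (30) gives
$$
C_0R\ge c_{v,k_1}=\sum_{k<k_1}\frac{u_{k_1}}{u_{k+1}}\cdot\frac{h_k^2}2\ge\frac18\sum_{k<k_1}h_k^2 .
$$
Also $R/2\le\sum_{k<k_1}h_k\le R$. By the Cauchy–Schwarz inequality,
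$$
\sum_{k<k_1}\frac{h_k}{1+h_k}\ge\frac{(\sum h_k)^2}{\sum h_k+\sum h_k^2}\ge\frac{R}{4(1+8C_0)} .
$$
From $\ell^+\ge su$ and (32),
$$
1+\ell'\ge(1+\ell)(1-\alpha+\xi h/2)\ge(1+\ell)(1+\xi h/4).
$$
Since $\log(1+\xi h/4)\ge\frac\xi4\cdot\frac h{1+h}$, we obtain $\ell_{k_1}\ge e^{R/C}$. Finally, $\|B\|\ge s\ge\xi\ell/2$. This proves (a).

**Step 3: the hypothesis of (a) holds in case (b).** By (20), we may assume that $K$ is finite when bounding it from below. Put $T_k=\sum_{i<k}\alpha_i$. By (32), $T_k$ must reach $\xi R^2/2$ while $p_k$ is still negative. In particular, $k_1$ is finite. Let $C_0=10/\xi$.

For the augmented Lagrangian, define
$$
\Phi_k=\frac{2\mathcal L_{\eta_k}(z_k)}{\eta_{1,k}}=\|c_k\|^2+\rho_k\|g_k\|^2+\frac{2(f_k+\lambda_k^Tc_k)}{\eta_{1,k}} .
$$
By (31), all terms are nonnegative for $k\le K$. Neither a step nor a parameter change increases the sum, so $\Phi_k$ is nonincreasing on this range.

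For $k\le k_1$, one component of $g_k$ equals $-1$. The same argument then shows that $\Phi_k-\rho_k$ is nonincreasing and at least $\|c_k\|^2$. On this range $g^T\Delta x=-1/s-\lambda^Tc$, so (9) reads
$$
0\ge D=-\frac1s+c^T(\lambda^+-2\lambda)-\eta_1\|c\|^2+\eta_2\big(1+s\lambda^Tc-\|g\|^2\big). \tag{33}
$$
At $k=0$, this says $\eta_1R^2\ge sR^2-1/s$. Hence $\eta_{1,0}\ge\xi/2$ and $\Phi_0-\rho_0\le9R^2/\xi$.

For the $\ell_1$ merit function, define $\Phi_k=\|c_k\|_1+f_k/\pi_k$, which is also nonincreasing. For $k\le k_1$, the condition on $\pi_k$ gives
$$
\pi_k\|c_k\|_1\ge s_ku_k^2/2-1/s_k. \tag{34}
$$
Hence $\pi_0\ge\xi R/4$ and $\Phi_0\le9R/\xi$.

In both cases $\|c_k\|\le C_0R$ for $k\le k_1$, so part (a) applies.

**Step 4: the penalty becomes exponential.** In the $\ell_1$ case, (32) and (34) show that $1/\pi_{k_1}$ is negligible.

In the augmented Lagrangian case, $c_v\le C_0R\le u^2$ for $k\le k_1$. So (29) gives $R\mu^+\le su\le\ell^+$, and $R\mu\le\ell$ follows by induction. At $k_1$ we therefore have
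$$
\|g\|^2-1=\big(\ell-(R-u)\mu\big)^2+R^2\mu^2\le2\ell^2,
$$
$$
\ell u\le\lambda^Tc\le\ell(u+C_0),\qquad c^T\lambda^+\ge su^2 .
$$
Substituting into (33), and using (32) and $u\ge R/4$, gives
$$
C_0^2R^2\eta_1\ge\ell\Big(\frac{\xi u^2}2-2u-2C_0\Big)-\frac1\xi+\eta_2\ell^2\Big(\frac{\xi u}2-2\Big)\ge\ell+\eta_2\ell^2 .
$$
Thus $1/\eta_{1,k}$ and $\rho_k$ are negligible for all $k\ge k_1$.

In both cases, monotonicity of $\Phi_k$ now gives $\|c_k\|\le C_0R$ for all $k\le K$. The same estimates apply to every finite index when $K$ or $k_1$ is infinite. This verifies the stated constants in Assumption 3.1.

**Step 5: $\Phi_k$ becomes negligible.** Let $k_2$ be the first index with $T_k\ge\xi R^2/2$. Then $k_1\le k_2<K$, and $p_k<0$ for $k\le k_2$.

By (30), each step multiplies $u+u^2+c_v$ by at most $1-\alpha/2$, because $(1-\alpha)^2+\alpha^2/2\le1-\alpha/2$. Hence
$$
\|c_k\|\le2R^2e^{-T_k/2}\qquad\text{for }k\le k_2 .
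$$
On the same range, (4) and (29) give $\|\lambda^+\|\le C(1+\|\lambda\|)\|c\|$.

While $T_k\le\sqrt R$, each step multiplies $1+\|\lambda\|$ by at most $e^{C\alpha R}$. So $\|\lambda_k\|\le e^{CR^{3/2}}$ when $T_k$ first exceeds $\sqrt R$. After that, $\|\lambda^+\|\le(1+\|\lambda\|)/2$, and hence
$$
\|\lambda'\|-1\le(1-\alpha/2)(\|\lambda\|-1).
$$
It follows that $\|\lambda_{k_2}\|\le2$. At $k_2$ we also have $\|g\|\le CR$ and $f\le R^2+2$, and $\|c\|$ is negligible. By Step 4, $\Phi_{k_2}$ is negligible.

**Step 6: the curved region.** By monotonicity of $\Phi_k$, the norm $\|c_k\|$ is negligible for $k_2\le k\le K$. By (30) and (31), $\operatorname{gap}(p_{k+1},p_k)\le c_{q,k+1}$ is negligible for $k_2\le k<K$. Lemma B.1 gives $K>e^{R/C}$, and (20) completes the proof. ∎

## C. Proofs of Section 5

### C.1. Proof of Theorem 5.1

The rescaling fixes $x_k$ and does not increase $\mathcal L_\eta$. Hence Lemma 3.4 and the bounds (18) and (19) remain valid, as does Lemma 3.3. It suffices to show that the final level satisfies $J\le C\log P$.

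Let $m(t)=\mathcal L_\eta(x_k,t\lambda_k)$, where $\lambda_k$ is the multiplier before rescaling. A minimizer over $[0,1]$ satisfies $t_km'(t_k)\le0$. For the rescaled multiplier $\lambda$, this reads
$$
\lambda^Tc+\eta_2(\nabla f+G^T\lambda)^TG^T\lambda\le0 .
$$
Using $\|\lambda\|\le\|G^T\lambda\|/\sigma$, we obtain $\|G^T\lambda\|\le M+V/(\sigma\eta_2)$. This inequality persists through later updates in the same iteration, since they decrease $\eta_2$. At every descent test we therefore have
$$
\sqrt\rho\,\|g\|\le2M\sqrt\rho+\frac{V}{\sigma\sqrt{\eta_1\eta_2}}\le P^C\nu^{-j/2}. \tag{35}
$$

Now suppose that the test fails at a level $j\ge j_0$. Then (10) gives both $\|c\|>1/(4a)$ and $\rho\|g\|^2>\|c\|/(4a)$. Hence $\sqrt\rho\,\|g\|>1/(4a)$.

Since $a\le P^C$, comparison with (35) shows that $j\le C\log P$. Thus $J\le C\log P$, and (19) completes the proof. ∎
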